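\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Prob}{\mathsf{P}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Ordinal and linear representation of Archimedean and relatively open compatible preference relations on real vector spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
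We study how much of the linear structure of a compatible preference is recorded by its finite suborders. Let each of two real vector spaces $X$ and $Y$, of arbitrary dimension, carry a compatible partial preference that is Archimedean or relatively open. We prove that if the preference on every finite subset of $X$ can be represented by some map into $Y$, then on every finite subset it can be represented by a linear map. This is a counterpart for ordered vector spaces of Ribe's theorem on Banach spaces. It follows that the finite suborders of a closed pointed solid convex cone in $\R^n$ all occur in an Archimedean space exactly when the cone is a limit of linear sections of the cone of that space. It also follows that two semialgebraic cones of this kind have the same finite suborders if and only if they are linearly isomorphic. The linear map is obtained as a weighted finite difference of the nonlinear one. The weights are found by studying translation invariant random systems of monotone functions with values in an ordered field.
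\end{abstract}

\section{Introduction}

A preference relation compatible with the operations of a real vector space is both an ordered set and a convex cone. Gorokhovik \cite{Gor} studied such relations through their cones. He decomposed an arbitrary compatible partial preference into relatively open ones and represented compatible weak preferences by step-linear functions. He also showed that the Dushnik--Miller theorem \cite{DM} survives the requirement of compatibility: a compatible partial preference is an intersection of compatible weak preferences.

The last result concerns representations in products of chains, and it suggests a question about all representations. Suppose that a compatible preference on $X$ is represented, at least on finite sets of alternatives, by utility functions with values in an ordered vector space $Y$. Can these functions be chosen linear? In other words, can a nonlinear vector utility express something that no linear utility with the same range space can express?

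Two lines of earlier work bear on this question. The first goes back to Alexandrov \cite{Al} and Zeeman \cite{Ze} and gives conditions under which order isomorphisms are affine; see \cite{NS,LGI}. These theorems deal with bijections between large subsets of the spaces and do not apply to finite sets. The second is the study of sphere orders, which are the suborders of the spaces ordered by Lorentz cones. Brightwell and Winkler \cite{BW} showed that the finite suborders determine the dimension of a Lorentz cone. Scheinerman and Wierman \cite{SW} proved that the infinite grid $\mathbb{Z}^3$ is not a containment order of discs. The finite problem was much harder. It was settled by Felsner, Fishburn and Trotter \cite{FFT}, who used Ramsey theory to show that a large finite three-dimensional grid is not a sphere order. Recently Meyer \cite{Me} proved that the Boolean lattice with six atoms is not a sphere order. Each of these results compares particular cones.

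Our purpose is to answer the question affirmatively for all pairs of preferences that are Archimedean or relatively open. For every finite set $S\subset X$ we find a finite set $Z\subset X$, independent of $Y$, such that any representation of $Z$ in $Y$ yields a linear representation of $S$. The model for this statement is Ribe's theorem \cite{Ri}, according to which the uniform structure of a Banach space determines its finite-dimensional subspaces up to bounded distortion. An order embedding satisfies no Lipschitz condition, and its increments may have entirely different orders of magnitude. Dealing with these orders of magnitude is the main part of the proof.

The paper is arranged in five further sections. Section 2 fixes the terminology and recalls some facts about ordered fields.

In Section 3 we introduce threshold systems. These are the families of monotone functions that arise when a representation is composed with separating linear functions. We state that every threshold system on a suitable finite set admits a discrete derivative with prescribed signs (Theorem \ref{key}). Section 4 contains the proof. It uses compactness and gives no bound on the size of the finite set.

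Section 5 contains the main result, Theorem \ref{main}. If the preference on $X$ is neither Archimedean nor relatively open, we obtain the conclusion only for each of its relatively open components.

In Section 6 we describe when one finite-dimensional closed pointed solid cone has all the finite suborders of another, and we show that semialgebraic cones of this kind are classified by their finite suborders. The theorem of \cite{FFT} appears there as the case of the octant and the Lorentz cones.

\section{Preliminaries}

\subsection{Compatible preferences and their representations}

A \textit{compatible partial preference} on a real vector space $X$, briefly a \textit{preference}, is a relation of the form $x\prec x'\Longleftrightarrow x'-x\in P$, where $P$ is a convex cone with $0\notin P$. It is \textit{Archimedean} if $P\cup\{0\}$ meets every finite-dimensional subspace in a closed set. It is \textit{relatively open} \cite{Gor} if $P$ is nonempty and algebraically open in its linear hull $\Lin P$. We call it \textit{stable} if
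\[
P_0+\cl P_0\subset P_0\quad\text{whenever } P_0=P\cap X_0 \text{ and } X_0 \text{ is a finite-dimensional subspace}.
\]
Both Archimedean and relatively open preferences are stable.

Two vectors $x,y\in P$ belong to the same \textit{open component} of $P$ if $\mu x\prec y\prec \nu x$ for some $\mu,\nu>0$. Each open component $E$ is a convex cone and is the algebraic interior of $P\cap\Lin E$ in $\Lin E$ \cite[Section 3]{Gor}. It thus defines a relatively open preference $\prec_E$.

Let $X$ and $Y$ be spaces with preferences. A \textit{representation} of a set $S\subset X$ in $Y$ is a map $f:S\to Y$ such that
\[
x\prec x'\Longleftrightarrow f(x)\prec f(x')\quad\text{for all } x,x'\in S.
\]
As in utility theory, we do not require $f$ to be injective.

A convex cone $K\subset\R^n$ is \textit{proper} if it is closed, contains no line and has nonempty interior. It defines the Archimedean preference with positive cone $K\setminus\{0\}$, and we write $x\le y$ for $y-x\in K$. The finite subsets of $(\R^n,\le)$, regarded as abstract ordered sets, are the \textit{finite suborders} of $K$. If $x\not\le x'$, some point is strictly below $x$ and not below $x'$. Hence all finite suborders of $K$ have representations in $Y$ if and only if they all have injective ones. We then say that they \textit{occur} in $Y$.

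\subsection{Ordered fields}

All ordered fields $R$ below contain $\R$. The convex subrings of $R$ (with unit) form a chain. The least of them is the ring $\cO_{\rm fin}$ of elements bounded by real numbers. Each convex subring $\cO$ is a valuation ring, and its residue field is an ordered field containing $\R$; see \cite[Section 10.1]{BCR}. When $\cO$ is fixed and $a,b\ne0$, we write
\[
a\lesssim b\ \text{ if } a/b\in\cO,\qquad a\ll b\ \text{ if } b/a\notin\cO .
\]
The ring \textit{generated} by a set is the least convex subring containing it. A ring generated by one element is \textit{principal}. An element $\lambda\ge2$ generates $\{a\mid |a|\le\lambda^m\text{ for some }m\}$. The ring generated by a nonempty set is the union of the rings generated by its elements.

Two facts on linear inequalities hold over every ordered field. By Fourier--Motzkin elimination, the consistency of a finite system of weak and strict linear inequalities depends only on the signs of finitely many polynomials in its coefficients. The minimax theorem for matrix games is valid as well \cite{We}.

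\section{Threshold systems}

In Sections 3 and 4 the following data are fixed. The cone $K\subset V=\R^n$ is proper, $A\subset\inter K$ is a finite set spanning $V$, and $J$ is a finite set of indices. For each $j\in J$ we have a unit vector $\psi_j$, identified with the linear function $\psi_j(x)=\psi_j\cdot x$, and vectors $u_j\in K$ and $w_j\in V$. The $\psi_j$ are distinct and nonnegative on $K$, and
\begin{equation}\label{smooth}
\psi_j(u_j)=0,\qquad \psi_j(w_j)<0,\qquad \psi_j(x)>0\Longrightarrow x+Mu_j\in\inter K\ \text{ for all large } M .
\end{equation}
Since $K$ has interior points, no two $\psi_j$ are proportional. Moreover,
\begin{equation}\label{transv}
\psi_k(u_j)>0\quad\text{for } k\ne j,
\end{equation}
because otherwise \eqref{smooth} would make $\psi_k$ nonnegative on the halfspace $\{\psi_j>0\}$.

Choose a countable subfield $F\subset\R$ containing the coordinates of all $\psi_j$ and $u_j$, and put
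\[
\Lambda=F^n,\qquad N_j=\Lambda\cap\ker\psi_j .
\]
By \eqref{transv}, $\psi_k(N_j)=F$ for $k\ne j$. Let $\Theta\ne F$ be a coset of the additive group $F$ in $\R$. It is dense, and $\psi_j(x)\notin\Theta$ for all $x\in\Lambda$.

\begin{definition}
A \textit{stencil} on $W\subset\Lambda$ is a linear map $L$ from $V$ to the finitely supported real measures on $W$ such that, for each $v\in A$, the measure $L(v)$ is a nonnegative combination of measures $\delta_y-\delta_x$ with $x,y\in W$ and $x\le y$.
\end{definition}

We write $L(v)g$ for the integral of a function $g$ against $L(v)$. It should be thought of as a discrete derivative of $g$ in the direction $v$. Since $A$ spans $V$, every $L(v)$ annihilates constants. The simplest stencils are the maps $v\mapsto\psi_j(v)(\delta_y-\delta_x)$ with $x\le y$.

\begin{definition}
A \textit{$j$-cut} of $W\subset\Lambda$ is a set $W\cap\{\psi_j>t\}$ with $t\in\Theta$. Let $I\subset J$. An \textit{$I$-system} on $W$ over an ordered field $R$ assigns to each $j\in I$ and each $j$-cut a function $W\to R$ that is nondecreasing with respect to $\le$, positive on the cut and negative off it. The functions with a given $j$ form the \textit{$j$-th family}.

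The system is \textit{solvable} if one can choose a function $g_j$ from each family, stencils $L_1,\dots,L_q$ on $W$, and elements $m_1,\dots,m_q\ge0$ of $R$ so that $L=\sum m_iL_i$ satisfies
\[
L(w_j)g_j<0\quad\text{for all } j\in I.
\]
A nonempty finite set $W\subset\Lambda$ is \textit{sufficient} for $I$ if every $I$-system on $W$, over every ordered field, is solvable.
\end{definition}

Solvability is not affected if the functions are multiplied by positive elements of $R$. Finite supersets of a sufficient set $W$ are sufficient. So are its homothetic copies $z+sW$, where $z\in\Lambda$ and $0<s\in F$.

\begin{theorem}\label{key}
There exists a finite set sufficient for $J$.
\end{theorem}

The proof is by induction on $|J|$. The inductive hypothesis is used only through the next lemma.

\begin{lemma}\label{glue}
Consider a $J$-system on $\Lambda$ over $R$ and a convex subring $\cO\subset R$. Let $\varnothing\ne I\subset J$, let $W$ be sufficient for $J\setminus I$, and let $S\supset W$ be a finite subset of $\Lambda$. Assume the following.
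\begin{itemize}
\item[(a)] For $k\notin I$, each $k$-cut of $W$ has the form $W\cap\{g>0\}$ for a function $g$ of the $k$-th family such that $g(x)\lesssim g(y)$ for all $x\in S$ and $y\in W$.
\item[(b)] For $j\in I$ there are a function $g_j$ of the $j$-th family and $\kappa_j>0$ with $g_j\lesssim\kappa_j$ on $W$. Some combination $L''$ of stencils on $S$, with nonnegative coefficients in $\cO$, satisfies $L''(w_j)g_j<0$ and $\kappa_j\ll L''(w_j)g_j$ for all $j\in I$.
\end{itemize}
Then the system is solvable.
\end{lemma}

\begin{proof}
If $I=J$, then $L''$ is a solution. Otherwise rescale the functions in (a) so that their values on $W$ are units of $\cO$. Their values on $S$ then lie in $\cO$, and their residues form a $(J\setminus I)$-system on $W$ over the residue field. Solve this system and lift the coefficients to nonnegative elements of $\cO$. We obtain functions $g_k$, $k\notin I$, and a combination $L'$ of stencils on $W$ for which every $L'(w_k)g_k$ is a negative unit of $\cO$. The element
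\[
\varepsilon=\min_{k\notin I}|L'(w_k)g_k|\Big/\Big(1+\max_{k\notin I}|L''(w_k)g_k|\Big)
\]
is a positive unit. The combination $L=L'+\varepsilon L''$ satisfies $L(w_k)g_k<0$ for $k\notin I$. For $j\in I$ we have $L'(w_j)g_j\in\kappa_j\cO$, whereas $\varepsilon L''(w_j)g_j$ is negative and lies outside $\kappa_j\cO$. Hence $L(w_j)g_j<0$.
\end{proof}

\section{Solvability of threshold systems}

We now prove Theorem \ref{key}. The case $J=\varnothing$ is trivial. If $J=\{j\}$, two points $x,y$ with $y-x\in\inter K$ are sufficient, as the cut $\{y\}$ and the stencil $\psi_j(\cdot)(\delta_y-\delta_x)$ show. So let $|J|\ge2$. By induction, fix a finite set $W\ni0$ that is sufficient for every proper subset of $J$. \textit{Throughout this section we assume that no finite set is sufficient for $J$}, and we derive a contradiction.

\subsection{A random unsolvable system}

The first step follows the correspondence principle of Furstenberg \cite{Fu}. A $J$-system on $\Lambda$ consists of functions $g_{j,t}$, where $j\in J$ and $t\in\Theta$. Its \textit{type} is the list of signs of all real polynomials in the values $g_{j,t}(x)$. An ultraproduct of systems is a system, so the types form a closed subset of a power of $\{-1,0,1\}$. For fixed stencils and thresholds, the existence of the coefficients $m_i$ depends on finitely many signs. Thus solvability depends only on the type, and the unsolvable types form a compact space $\Omega$. This space is nonempty: take an ultraproduct of unsolvable systems on finite sets increasing to $\Lambda$.

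We identify $\omega\in\Omega$ with a system of type $\omega$ over the field generated by $\R$ and its values. A vector $z\in\Lambda$ acts on $\Omega$ by replacing $g_{j,t}(x)$ with $g_{j,t+\psi_j(z)}(x+z)$. This only relabels the values, so $\omega$ and $z\omega$ have the same field. By the Markov--Kakutani theorem, $\Omega$ carries a $\Lambda$-invariant probability measure $\Prob$.

We shall use convex subrings $\cO(\omega)$ that depend on $\omega$. Such a ring is \textit{$N$-invariant}, for a subgroup $N\subset\Lambda$, if $\cO(z\omega)=\cO(\omega)$ for all $z\in N$. All events below are obtained from sign conditions by countably many Boolean operations, so they are measurable. Only countably many null sets will be discarded.

When a function $g=g_{j,t}$ is under discussion, we call $\psi_j(x)$ the \textit{height} of $x$ and put
\[
d(x)=|\psi_j(x)-t|,\qquad H^\pm=\{x\in\Lambda\mid\pm(\psi_j(x)-t)>0\}.
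\]
The sets $H^+$ and $H^-$ are the two \textit{sides}. The function $|g|$ is nondecreasing on $H^+$ and nonincreasing on $H^-$.

\begin{lemma}\label{flat}
Let $H$ be one of $H^+$, $H^-$, $H^+\times H^-$, with $u_j$ acting diagonally in the last case. Let $U(\omega)$ be an increasing (decreasing) subset of $H$ such that $x\in U(u_j\omega)\Longleftrightarrow x+u_j\in U(\omega)$. Then almost surely $U+u_j=U$, and $U$ contains, with each of its elements, every element of $H$ of strictly greater (smaller) height. For pairs, the heights are compared in both coordinates.
\end{lemma}

\begin{proof}
The events $x\in U$ and $x+u_j\in U$ have equal probabilities, and one contains the other. Hence they coincide almost surely. If $U$ is increasing, $x\in U$, and $y$ is higher than $x$, then $y+Mu_j\ge x$ for a large integer $M$ by \eqref{smooth}. So $y+Mu_j\in U$, and therefore $y\in U$. The decreasing case is symmetric.
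\end{proof}

The equivariance required here holds for every set defined in terms of $g$, heights and an $N_j$-invariant ring, without reference to a distinguished point.

Call $g$ \textit{balanced} if for every $x\in\Lambda$ there is a point $y$ on the other side with $|g(x)|\le|g(y)|$.

\begin{lemma}\label{balanced}
Almost surely, for every balanced function $g$ and every $D$ there is $D'$ such that $|g(x)|\le|g(y)|$ whenever $d(x)<D$ and $d(y)\ge D'$.
\end{lemma}

\begin{proof}
The set $U=\{(x,y)\in H^+\times H^-\mid g(x)+g(y)>0\}$ is increasing. Take $x_0\in H^+$ with $d(x_0)\ge D$, and then $y_0\in H^-$ with $(x_0,y_0)\notin U$. By Lemma \ref{flat}, $(x,y)\notin U$ whenever $d(x)<D$ and $d(y)>d(y_0)$. Together with the symmetric argument, this proves the assertion for $x$ and $y$ on opposite sides. For points on the same side, apply it twice, through a fixed distant point of the other side.
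\end{proof}

For a balanced $g$, let $D_g$ be the least integer $D'>\diam W$ that satisfies Lemma \ref{balanced} with $D=1$. Translations from $N_j$ do not change $D_g$.

\subsection{Wells}

The following notions are relative to a ring $\cO$. A point $y$ is a \textit{top point} of $g$ if $g(x)\lesssim g(y)$ for all $x\in\Lambda$. The function $g$ is \textit{bounded} if it has a top point, and \textit{tame} if all points are top points. It is \textit{flat} if $g(x)\lesssim g(y)$ whenever $x$ and $y$ are on the same side and $d(x)<d(y)$. A \textit{well} of $g$ is a nonempty open interval $\Gamma\ne\R$ such that
\[
g(x)\ll g(y)\quad\text{whenever } \psi_j(x)\in\Gamma \text{ and } \psi_j(y)\notin\cl\Gamma .
\]

\begin{lemma}\label{wells}
Let $\cO$ be $N_j$-invariant. Almost surely, every function $g=g_{j,t}$ has the following properties.
\begin{itemize}
\item[(a)] If $g$ is bounded and not tame, it has a well $\Gamma_g$ such that no point with height in $\Gamma_g$ is a top point, and every point with height outside $\cl\Gamma_g$ is a top point.
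\item[(b)] If $g$ is unbounded and not balanced, it has a well that is a half-line.
\item[(c)] If $g$ is balanced and $y_1,y_2$ are not top points, it has a bounded well whose closure contains $t$, $\psi_j(y_1)$ and $\psi_j(y_2)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), let $U$ be the set of top points.

In (b), assume by symmetry that some value of $g$ on $H^+$ exceeds all values of $|g|$ on $H^-$. Put $U=\{y\mid g(x)\ll g(y)\text{ for all }x\in H^-\}$. This is a subset of $H^+$, and it is nonempty because $g$ is unbounded.

In (c), put $U=\{y\mid g(x)\lesssim g(y)\text{ whenever }d(x)<D\}$, where the integer $D$ is so large that $y_1,y_2\notin U$. This set meets both sides by Lemma \ref{balanced}.

In each case $\varnothing\ne U\ne\Lambda$, and $g(x)\ll g(y)$ for $x\notin U$ and $y\in U$. The set $U\cap H^+$ is increasing and $U\cap H^-$ is decreasing. Put
\[
\sigma^-=\sup\psi_j(U\cap H^-)\in[-\infty,t],\qquad \sigma^+=\inf\psi_j(U\cap H^+)\in[t,+\infty].
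\]
No point with height in $(\sigma^-,\sigma^+)$ belongs to $U$. By Lemma \ref{flat}, every point with height outside $[\sigma^-,\sigma^+]$ does. Since $U\neq\Lambda$ and no point has height $t$, we have $\sigma^-<\sigma^+$. The interval $(\sigma^-,\sigma^+)$ is the required well.
\end{proof}

From now on, only the countably many wells constructed in this proof are considered. Call a function \textit{rough} if it is balanced, unbounded and not flat.

\begin{proposition}\label{star}
Let $\cO$ be $\Lambda$-invariant. Almost surely, if at most one family contains rough functions, then all functions of the system are tame.
\end{proposition}

\begin{proof}
Choose a short vector $e\in\Lambda\cap\inter K$ and a rational $\beta\in(0,1)$ such that
\begin{equation}\label{beta}
|\psi_k(\psi_j)|<\beta\ \text{ for } k\ne j,\qquad |\psi_k(\psi_j-e)|<\beta\ \text{ for all } k,j .
\end{equation}
Say that a well $\Gamma$ of a function of the $j$-th family \textit{fits} a pair $(z,r)$ if $\psi_j(z)+[-\beta r,\beta r]\subset\Gamma$ and at least one of the numbers $\psi_j(z)\pm r$ lies outside $\cl\Gamma$.

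\smallskip
\textit{Step 1. Almost surely, if at most one family contains rough functions, then for each $z\in\Lambda$ there are arbitrarily large $r\in F$ such that every family containing an unbounded function that is not flat has a well fitting $(z,r)$.}

Let $\Sigma_k$ be the set of those $\sigma$ for which $(-\infty,\sigma)$ is a well in the $k$-th family. Such a well fits $(z,r)$ if $\sigma\in\psi_k(z)+(\beta r,r)$. Let $r_q\ge q$, $q=1,2,\dots$, be random elements of $F$ that are either constant or $N_j$-invariant for some $j\ne k$. Consider the event
\[
\Sigma_k\ne\varnothing,\qquad \Sigma_k\cap\big(\psi_k(z)+(\beta r_q,r_q)\big)=\varnothing .
\]
Split it according to the value of $r_q$. On each part, use a translation preserving $r_q$ to move the midpoint of the interval to $0$; this is possible since $\psi_k(N_j)=F$. It follows that the probability of the event is at most the probability that $\Sigma_k$ is nonempty and misses the interval of length $(1-\beta)q$ centred at $0$. This tends to $0$. The wells $(\sigma,+\infty)$ are treated in the same way. So almost surely there are infinitely many $q$ such that each of the families $k$ in question that has a half-line well has one fitting $(z,r_q)$.

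Apply this first with $r_q=q$ and all $k$. By Lemma \ref{wells}(b), this settles the case in which there are no rough functions. Next fix $j$ and $t$. Let $r_q$ be the first element $r\ge q$, in a fixed enumeration of $F$, for which a well of $g_{j,t}$ fits $(z,r)$, and let $r_q=q$ if there is none. This is $N_j$-invariant. If $g_{j,t}$ is rough, such an $r$ exists. Indeed, Lemma \ref{wells}(c) gives a bounded well that contains $\psi_j(z)$ at a distance $\delta\ge q$ from its nearer endpoint, and any $r\in F\cap(\delta,\delta/\beta)$ will do. The families $k\ne j$ are covered by the preceding paragraph. Since there are countably many triples $(j,t,z)$, Step 1 is proved.

\smallskip
\textit{Step 2. Construction of a finite configuration.}
Fix a system that satisfies the above almost sure statements and has rough functions in at most one family. Suppose that it contains a function that is not tame. Let $I_1$ be the set of indices of the families that contain an unbounded function.

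By shrinking a ball at most $|J|$ times, we find an open ball $G\subset V$ with the following property. For each $k\notin I_1$, the interval $\psi_k(G)$ either lies in one of the wells $\Gamma_g$ of the $k$-th family or misses all of them. Let $I_2$ consist of the indices of the first kind. If $I_1=\varnothing$, we start with a ball whose heights lie in some $\Gamma_g$, so that $I=I_1\cup I_2$ is nonempty in any case. For $k\notin I$, the open interval $\psi_k(G)$ misses the closures of all the wells $\Gamma_g$ of the $k$-th family. Hence
\begin{equation}\label{top}
\text{all points of $G\cap\Lambda$ are top points of all functions of the families $k\notin I$.}
\end{equation}

Take $z\in G\cap\Lambda$, a homothetic copy $W'\subset G\cap\Lambda$ of $W$, and a large $r$ given by Step 1, with $\beta r>\diam G$. For $j\in I$ and each \textit{radius} $\rho\in\{r,\beta r,\dots,\beta^mr\}$, call the points $z\pm\rho\psi_j$ the \textit{$j$-tips} of radius $\rho$, and call $z\pm\rho(\psi_j-e)$ their \textit{bases}. Here $m$ is so large that the tips and bases of the least radius lie in $G$. Let $S$ consist of $W'$ and all tips and bases.

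We claim that, if $r$ is large enough, then for each $j\in I$ there are a function $g_j$ of the $j$-th family and $\kappa_j>0$ such that:
\begin{itemize}
\item[(i)] $g_j\lesssim\kappa_j$ on $W'$;
\item[(ii)] $\kappa_j\ll g_j(y)$ for some $j$-tip $y$;
\item[(iii)] if $x$ is a base, or a $k$-tip with $k\ne j$, then either $g_j(x)\lesssim\kappa_j$, or $g_j(x)\lesssim g_j(y)$ for a $j$-tip $y$ of smaller radius than $x$.
\end{itemize}
By \eqref{beta}, a point $x$ of radius $\rho$ as in (iii) satisfies $|\psi_j(x-z)|<\beta\rho$. So either $x\in G$, or its height lies strictly between the heights of the two $j$-tips of the next smaller radius. There are three cases.

Suppose that the $j$-th family contains an unbounded flat function $g_j$. If the height of $x$ lies strictly between those of $y_1$ and $y_2$, flatness gives $g_j(x)\lesssim g_j(y_1)$ or $g_j(x)\lesssim g_j(y_2)$. In particular, there is a value $\kappa_j$ of $|g_j|$, independent of $r$, such that $g_j\lesssim\kappa_j$ on $G\cap\Lambda$. Then (i) and (iii) hold, and (ii) holds for large $r$ since $g_j$ is unbounded.

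For any other $j\in I_1$, choose $g_j$ with a well fitting $(z,r)$. Let $\kappa_j$ be the maximum of $|g_j|$ over the points of $S$ with height in this well. These include $W'$ and all the points in (iii), and one of the $j$-tips of radius $r$ satisfies (ii).

For $j\in I_2$, choose $g_j$ with $\psi_j(G)\subset\Gamma_{g_j}$. Let $\kappa_j$ be the maximum of $|g_j|$ over the points of $S$ that are not top points. Then (i) holds. For large $r$, one of the $j$-tips of radius $r$ is a top point, which gives (ii). If the point $x$ in (iii) is a top point, then $\psi_j(x)\notin\Gamma_{g_j}$, and so $x\notin G$. One of the $j$-tips of the next smaller radius then has height outside $\cl\Gamma_{g_j}$ and is a top point. This proves (iii).

\smallskip
\textit{Step 3. Choice of the weights.}
Rescale so that all $\kappa_j=1$. To a tip $y=z\pm\rho\psi_j$ with base $y'$ attach the stencil $L_y=\pm\psi_j(\cdot)(\delta_y-\delta_{y'})$. Consider the matrix game with entries $a_{k,y}=-L_y(w_k)g_k$, where $k\in I$ and $y$ runs over the tips.

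Let $c\in R^I$ be a probability vector. Some $c_j$ is at least $1/|I|$. So, by (ii), there are $j\in I$ and a $j$-tip $y$ with $c_jg_j(y)\notin\cO$. Choose such a pair with the least radius. By (iii), the elements $c_kg_k(y)$ for $k\ne j$, and $c_kg_k(y')$ for all $k$, belong to $\cO$. Therefore $c_ka_{k,y}\in\cO$ for $k\ne j$, while
\[
c_ja_{j,y}=|\psi_j(w_j)|\,c_j\,|g_j(y)-g_j(y')|
\]
is positive and not in $\cO$. Thus $\sum_kc_ka_{k,y}$ exceeds every element of $\cO$.

Taking for $c$ an optimal strategy of the minimizing player, we see that the value of the game exceeds every element of $\cO$. An optimal strategy $(m_y)$ of the other player gives a combination $L''=\sum m_yL_y$ that satisfies condition (b) of Lemma \ref{glue} for $W'$ and $S$. Condition (a) follows from \eqref{top}. Hence the system is solvable, which contradicts the definition of $\Omega$.
\end{proof}

\subsection{The ring of all ratios}

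Let $\cB$ be the ring generated by all ratios $g(x)/g(y)$, where $g$ is a function of the system and $x,y\in\Lambda$. It is $\Lambda$-invariant. All functions are tame relative to $\cO$ exactly when $\cB\subset\cO$.

\begin{proposition}\label{finite}
Almost surely $\cB\ne\cO_{\rm fin}$.
\end{proposition}

\begin{proof}
Suppose that $\cB=\cO_{\rm fin}$. Fix $t\in\Theta$, put $g_j=g_{j,t}/|g_{j,t}(0)|$, and let $\bar g_j:\Lambda\to\R\setminus\{0\}$ be the residue of $g_j$. Apply Lemma \ref{flat} to the sets $\{(x,y)\in H^+\times H^-\mid g_j(x)+sg_j(y)>0\}$ for rational $s>0$. It shows that, almost surely, the ratio $\bar g_j(x)/|\bar g_j(y)|$ does not change when $u_j$ is added to both $x\in H^+$ and $y\in H^-$. The numerator cannot decrease and the denominator cannot increase, so both stay fixed. By \eqref{smooth} we conclude that
\[
\psi_j(x)<\psi_j(y)\Longrightarrow\bar g_j(x)\le\bar g_j(y)\qquad(x,y\in\Lambda).
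\]
The function $\varphi_j(s)=\sup\{\bar g_j(x)\mid\psi_j(x)<s\}$ is therefore finite, nondecreasing and nonconstant. For $x\in V$, let $[x]_q=\lfloor qx\rfloor/q\in\Lambda$ be its coordinatewise rounding. As $q\to\infty$, the functions $\bar g_j([x]_q)$ are locally uniformly bounded and converge almost everywhere to $\varphi_j(\psi_j(x))$.

Take a smooth nonnegative function with compact support that is positive on a large ball. Let $\eta$ be its convolution with the uniform probability measures on all the segments $[0,v]$, $v\in A$. Let $\eta_v$ be the same convolution with the factor $[0,v]$ omitted. Then $\partial_v\eta(x)=\eta_v(x)-\eta_v(x-v)$ for $v\in A$. Define
\[
L_q(v)=-\int\partial_v\eta(x)\,\delta_{[x]_q}\,dx\qquad(v\in V).
\]
This is linear in $v$, and for $v\in A$ it equals $\int\eta_v(x)\big(\delta_{[x+v]_q}-\delta_{[x]_q}\big)\,dx$. Since $A\subset\inter K$, the map $L_q$ is a stencil for large $q$. Let $k_j(s)$ be the integral of $\eta$ over the hyperplane $\{\psi_j=s\}$. Then
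\[
L_q(w_j)\bar g_j\longrightarrow-\int\partial_{w_j}\eta(x)\,\varphi_j(\psi_j(x))\,dx=\psi_j(w_j)\int k_j\,d\varphi_j .
\]
If the ball is large enough, the limit is negative for every $j$. Hence $L_q(w_j)g_j<0$ for all $j$ when $q$ is large, and the system is solvable. This is a contradiction.
\end{proof}

\begin{proposition}\label{principal}
Almost surely $\cB$ is not principal.
\end{proposition}

\begin{proof}
By Proposition \ref{finite}, we need only consider the invariant event that $\cB$ is generated by a positive element $\lambda\notin\cO_{\rm fin}$. On this event put
\[
\cO=\{a\mid|a|^m\le\lambda\text{ for all }m\}.
\]
This convex subring consists of the elements of $\cB$ that do not generate $\cB$, so it is $\Lambda$-invariant. Off the event put $\cO=\cB$. For a unit $a$ of $\cB$, let $\ell(a)=\inf\{p/q\mid p,q\in\mathbb{Z},\ q>0,\ |a|^q\le\lambda^p\}$. Then $\ell$ is a homomorphism into $\R$, and $\ell(a)\le0$ if and only if $a\in\cO$. Another choice of $\lambda$ multiplies $\ell$ by a positive number.

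Let $g=g_{j,t}$ be balanced and unbounded relative to $\cO$, and put $h(x)=\ell(g(x)/g(0))$. By Lemma \ref{balanced}, $h$ is bounded on each shell $\{D_g\le d<D\}$. It is nonconstant on some shell, since otherwise the same lemma would make the points of these shells top points. Take the least integer $D$ for which it is nonconstant. Compose $h$ with the increasing affine function that makes its infimum and supremum on this shell equal to $0$ and $1$. The new function $h$ depends neither on $\lambda$ nor on the base point $0$. So Lemma \ref{flat} applies to the sets $\{h>s\}\cap H^\pm$ with rational $s$, taken to be empty when $h$ is undefined. It shows that $g$ is flat.

Thus there are no rough functions. Proposition \ref{star} gives $\cB\subset\cO$, which is false on our event. So the event is null.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{key}}

For a balanced function $g$ of the $j$-th family and an integer $D\ge1$, let $\cB_{g,D}$ be the ring generated by the ratios
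\[
g(x)/g(y),\qquad d(x)<D,\quad d(y)\ge D_g .
\]
For unbalanced $g$ put $\cB_{g,D}=\cO_{\rm fin}$. These rings are $N_j$-invariant. By Lemma \ref{balanced}, the displayed ratios are bounded by a single element of $\cB$. So Proposition \ref{principal} gives $\cB_{g,D}\ne\cB$ almost surely.

Let $\cB_j$ be the union of the rings $\cB_{g,D}$ over the $j$-th family. It is $\Lambda$-invariant. Relative to any ring containing $\cB_j$, the balanced functions of this family are bounded, so none of them is rough. Apply Proposition \ref{star} to the second largest of the rings $\cB_j$, counted with multiplicity. We find that almost surely $\cB_j=\cB_{j'}=\cB$ for two different indices. After conditioning on an invariant event of positive probability, we may assume that $j$ and $j'$ are fixed.

Enumerate the pairs $(t,D)$. Let $\cO_i$ be the largest of the first $i$ rings $\cB_{g_{j,t},D}$, and define $\widetilde\cO_i$ in the same way from the family $j'$. Both sequences consist of proper subrings of $\cB$ and increase to $\cB$. Hence each term of either sequence is contained in a term of the other.

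Choose a finite set $\Theta_0\subset\Theta$ that induces all the $k$-cuts of $W$, for all $k$. Choose $p\in\Lambda\cap\inter K$ such that every $\psi_k(p)$ exceeds $\diam W$ and all $|t|$, $t\in\Theta_0$. Put $S=W\cup\{p,-p\}$. Call $\tau\in F$ a \textit{jump} relative to a ring if some function $g$ of the $j$-th family satisfies
\[
g(z+x)\ll g(z+p)\quad\text{for all } x\in W \text{ and all } z\in\Lambda \text{ with } \psi_j(z)=\tau .
\]
A jump remains a jump when the ring is made smaller.

\begin{lemma}\label{jumps}
Almost surely, for each $i$ the set of jumps relative to $\cO_i$ is unbounded above and below.
\end{lemma}

\begin{proof}
Since $\cO_i\ne\cB_j$, there are a balanced function $g$ of the $j$-th family and a point $y$ with $d(y)\ge D_g>\diam W$ that is not a top point of $g$. By Lemma \ref{wells}(c), $g$ has a bounded well of length greater than $\diam W$. If $\tau+\max\psi_j(W)$ is slightly less than its right endpoint, then $\tau$ is a jump.

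So there are jumps relative to every $\cO_i$, and therefore relative to every $\widetilde\cO_i$. The ring $\widetilde\cO_i$ is $N_{j'}$-invariant, and $\psi_j(N_{j'})=F$. Hence the distribution of the set of jumps relative to $\widetilde\cO_i$ is invariant under the shifts by $F$. Its supremum and infimum are then almost surely infinite. It remains to recall that each $\cO_i$ is contained in some $\widetilde\cO_m$.
\end{proof}

We now look for a jump near which the other families vary little. For $k\ne j$ and $z\in\Lambda$, consider the ratios
\[
g(z+x)/|g(z+y)|,\qquad g=g_{k,t+\psi_k(z)},\quad t\in\Theta_0,\quad x,y\in S,\quad \psi_k(y)<t<\psi_k(x).
\]
Let $\gamma_k^+(z)$ be the largest of these ratios, and $\gamma_k^-(z)$ the largest of their reciprocals. Moving $z$ along $u_k$ does not change the functions involved. By their monotonicity,
\begin{equation}\label{mono}
\gamma_k^+(z)\le\gamma_k^+(z+su_k),\qquad\gamma_k^-(z)\le\gamma_k^-(z-su_k)\qquad(0\le s\in F).
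\end{equation}

Put $\varepsilon=1/(3|J|)$. Since $\gamma_k^\pm(0)\in\cB$, there is a fixed index $i$ such that $\cO'=\cO_i$ satisfies $\Prob(\gamma_k^\pm(0)\notin\cO')<\varepsilon$ for all $k\ne j$ and both signs. By Lemma \ref{jumps}, there is a positive integer $M$ such that, with probability greater than $1-\varepsilon$, both $[-M,0]$ and $[0,M]$ contain jumps relative to $\cO'$. Let $b=M\psi_j$ and $\cO''(\omega)=\cO'(b\omega)$. By invariance of the measure, $\Prob(\gamma_k^+(b)\notin\cO'')<\varepsilon$, and $[0,M]$ contains a jump relative to $\cO''$ with probability greater than $1-\varepsilon$.

The ring $\cO=\cO'\cup\cO''$ equals $\cO'$ or $\cO''$. So, with probability greater than $1-2\varepsilon$, the interval $[0,M]$ contains a jump relative to $\cO$. Let $\tau$ be the first such jump in the enumeration of $F$, with $\tau=0$ if there is none, and put $z=\tau\psi_j$. Note that $\tau$, $\cO'$ and $\cO''$ are $N_j$-invariant.

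Fix $k\ne j$. Since $0\le\tau\le M$ and $\psi_j(u_k)>0$, the inequalities \eqref{mono} give
\[
\gamma_k^-(z)\le\gamma_k^-(\nu),\qquad\gamma_k^+(z)\le\gamma_k^+(b+\nu')
\]
for vectors $\nu,\nu'\in N_j$ that depend only on $\tau$. On each of the $N_j$-invariant events $\{\tau=\tau_0\}$ we can translate by the constant vector $\nu$ or $\nu'$. Summing over $\tau_0$, we obtain
\[
\Prob(\gamma_k^-(\nu)\notin\cO')=\Prob(\gamma_k^-(0)\notin\cO')<\varepsilon,\qquad
\Prob(\gamma_k^+(b+\nu')\notin\cO'')=\Prob(\gamma_k^+(b)\notin\cO'')<\varepsilon .
\]

The exceptional events have total probability less than $2|J|\varepsilon<1$. Hence there is a system in $\Omega$ for which $\tau$ is a jump relative to $\cO$ and all $\gamma_k^\pm(z)$, $k\ne j$, belong to $\cO$. Each function $g_{k,t+\psi_k(z)}$ with $k\neq j$ and $t\in\Theta_0$ takes both signs on $z+S$. So all ratios of its values on $z+S$ lie in $\cO$. This is condition (a) of Lemma \ref{glue} for $I=\{j\}$ and the sets $z+W\subset z+S$. Condition (b) holds for the function $g$ that defines the jump, with $\kappa_j=\max_{z+W}|g|$ and $L''=\psi_j(\cdot)(\delta_{z+p}-\delta_z)$. The system is therefore solvable. This contradiction proves Theorem \ref{key}. \qed

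\section{Linear representation of compatible preferences}

We begin with an arbitrary preference on a finite-dimensional space and with vectors that avoid the boundary of its positive cone.

\begin{theorem}\label{core}
Let $P$ be the positive cone of a preference on a finite-dimensional space $V$, with $\inter P\ne\varnothing$. Put $K=\cl P$ and $K_0=K\cap(-K)$. Let $A\subset\inter P$ and $B\subset V\setminus K$ be finite. Then there is a finite set $Z\subset V$ with the following property. If $Z$ has a representation in a space $Y$ with a stable preference and positive cone $Q$, then there is a linear map $T:V\to Y$ such that
\[
T(A)\subset Q,\qquad T(B)\cap(Q\cup\{0\})=\varnothing,\qquad T(K_0)=\{0\}.
\]
\end{theorem}

\begin{proof}
Let $V_1$ be a complement of $K_0$, so that $K\cap V_1$ is a proper cone in $V_1$. Choose $e\in V_1\cap\inter P$ and a linear function $\theta$ that vanishes on $K_0$ and is positive on $K\setminus K_0$. Put
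\begin{equation}\label{perturb}
U_\varepsilon v=v+\varepsilon\theta(v)e .
\end{equation}
For $\varepsilon>0$, this map sends $K\setminus K_0$ into $\inter K=\inter P$. For small $\varepsilon$, it keeps any given finite subset of $V\setminus K$ outside $K$. So each finite suborder of $K\cap V_1$ is represented in $V$ by some $U_\varepsilon$. Projecting $A$ and $B$ to $V_1$ along $K_0$, we may therefore assume that $K$ is proper and $P=K\setminus\{0\}$. We may also assume that $B\ne\varnothing$.

A closed convex set with nonempty interior is the intersection of its tangent halfspaces, that is, of the supporting halfspaces at points where the supporting hyperplane is unique \cite[Theorem 18.8]{Ro}. Hence there are distinct unit functions $\psi_j\ge0$ on $K$ and a partition of $B$ into nonempty sets $B_j$, $j\in J$, such that $\psi_j<0$ on $B_j$ and $\ker\psi_j$ is the only supporting hyperplane at some point $u_j\in K$. The tangent cone of $K$ at $u_j$ is $\{\psi_j\ge0\}$, which gives the implication in \eqref{smooth}. Using it, choose $w_j$ with $\psi_j(w_j)<0$ and $w_j-B_j\subset\inter K$. Enlarge $A$ so that it spans $V$ and contains all the sets $w_j-B_j$. For these data, Theorem \ref{key} provides a sufficient set $W$.

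For each $j$-cut $W^+$ of $W$, use \eqref{smooth} to choose points $a',a,b\in V$ such that
\[
a\le x\ \text{ for } x\in W^+,\qquad x\le b\ \text{ for } x\in W\setminus W^+,\qquad a-a'\in\inter K,\qquad\psi_j(b)<\psi_j(a').
\]
Let $Z$ consist of $W$ and all these points.

Let $f:Z\to Y$ be a representation, and put $Y_0=\Lin f(Z)$ and $Q_0=Q\cap Y_0$. For each cut we have $f(b)-f(a)\notin\cl Q_0$. Otherwise stability would give $f(b)-f(a')\in Q_0$, although $b-a'\notin K$. So there is a linear function $\phi$ on $Y_0$, nonnegative on $Q_0$, and a number $c$ with $\phi(f(b))<c<\phi(f(a))$. The functions $\phi\circ f-c$ form a $J$-system on $W$ over $\R$, and this system is solvable.

Since a nonnegative real combination of stencils is a stencil, we obtain a stencil $L$ on $W$ and linear functions $\phi_j$, nonnegative on $Q_0$, such that the linear map
\[
T_1v=L(v)f
\]
satisfies $\phi_j(T_1w_j)<0$ for all $j$. By the definition of a stencil, $T_1(A)\subset Q_0\cup\{0\}$. In particular, $\phi_j(T_1w)\le\phi_j(T_1w_j)<0$ for $w\in B_j$. Take $y\in Q_0$. For small $\varepsilon>0$, the map $Tv=T_1v+\varepsilon\theta(v)y$ has the required properties.
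\end{proof}

\begin{theorem}\label{main}
Let $X$ be a real vector space with an Archimedean or relatively open preference. For every finite set $S\subset X$ there is a finite set $Z\subset\Lin S$ with the following property: if $Z$ has a representation in a space $Y$ with a stable preference, then some linear map $X\to Y$ is a representation of $S$.

In particular, for every space $Y$ with a stable preference the following are equivalent:
\begin{itemize}
\item[(i)] every finite subset of $X$ has a representation in $Y$;
\item[(ii)] every finite subset of $X$ has a linear representation in $Y$.
\end{itemize}
\end{theorem}

\begin{proof}
It is enough to construct the linear map on $V=\Lin S$. Let $P$ be the positive cone of $V$. If $P=\varnothing$, the zero map will do. Otherwise put $V_0=\Lin P$ and $\Delta=S-S$, and use the notation of Theorem \ref{core} and \eqref{perturb} in the space $V_0$. Consider the sets
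\[
A=U_\varepsilon(\Delta\cap P),\qquad B=U_\varepsilon\big((\Delta\cap V_0)\setminus(P\cup K_0)\big).
\]
In the Archimedean case $K=P\cup\{0\}$, and a small $\varepsilon>0$ gives $A\subset\inter P$ and $B\cap K=\varnothing$. In the relatively open case a small $\varepsilon<0$ gives the same conclusions, since $w\in K\setminus K_0$ and $U_\varepsilon w\in K$ imply $w\in\inter K=P$. Take the set $Z$ from Theorem \ref{core}. If $Z$ has a representation in $Y$ and $T$ is the resulting map, then $T_0=TU_\varepsilon$ satisfies
\[
v\in P\Longleftrightarrow T_0v\in Q\qquad\text{for all } v\in\Delta\cap V_0 .
\]
If $V_0=V$, the proof is complete.

If $V_0\ne V$, choose $v\in V\setminus V_0$ and add the points $0,e,v,v+e$ to $Z$. Let $a,b,c,d$ be their images under a representation. Let $Q_0$ be the intersection of $Q$ with a finite-dimensional subspace containing these images and $T_0(V_0)$. Put
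\[
s=\tfrac12(b-a+d-c)\in Q_0,\qquad y=\tfrac12(c+d-a-b).
\]
Neither $s+y=d-a$ nor $s-y=b-c$ belongs to $Q_0$. By stability, neither $y$ nor $-y$ belongs to $\cl Q_0$. Let $\pi$ be a projection of $V$ onto $V_0$. Let $\chi$ be a linear function that vanishes on $V_0$ and at no point of $\Delta\setminus V_0$. For small $\delta>0$, the map $x\mapsto\delta T_0\pi x+\chi(x)y$ sends $\Delta\setminus V_0$ outside $Q$ and agrees with $\delta T_0$ on $V_0$. It is a representation of $S$.
\end{proof}

\begin{corollary}
Let $X$ carry an arbitrary compatible partial preference, and suppose that all finite subsets of $X$ have representations in a space $Y$ with a stable preference. Then, for every open component $E$, all finite subsets of $(\Lin E,\prec_E)$ have linear representations in $Y$.
\end{corollary}

\begin{proof}
A finite subset of $\Lin E$ lies in a subspace $V$ spanned by finitely many elements of $E$. The interior of the positive cone of $X$ restricted to $V$ is $E\cap V$. Apply Theorem \ref{core} to this restricted cone. Use the sets $A$ and $B$ formed from $E\cap V$ as in the relatively open case of the preceding proof.
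\end{proof}

\begin{example}
Let $Y=\R^m$ be ordered by the open orthant, and let $X$ be as in Theorem \ref{main}. Suppose that all finite subsets of $X$ have Dushnik--Miller dimension at most $m$. Then they have linear representations $T_S:X\to\R^m$. Take an ultrafilter on the finite sets $S$ that contains all the families $\{S\mid S\supset S_0\}$. The cones $\{v\mid (T_Sv)_i>0\text{ for almost all }S\}$, $i=1,\dots,m$, define compatible weak preferences whose intersection is $\prec$. By \cite[Theorem 5.5]{Gor}, the preference is described by $m$ step-linear inequalities.
\end{example}

\section{Finite suborders of proper cones}

Convergence of closed convex cones in $\R^n$ will mean Hausdorff convergence of their intersections with the unit ball.

\begin{theorem}\label{sections}
Let $K\subset\R^n$ be a proper cone. Let $Y$ be a space with an Archimedean preference and positive cone $Q$, and put $C=Q\cup\{0\}$. All finite suborders of $K$ occur in $Y$ if and only if $T_i^{-1}(C)\to K$ for some injective linear maps $T_i:\R^n\to Y$.

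Consequently, two proper cones have the same finite suborders if and only if they have the same dimension and each is a limit of images of the other under linear isomorphisms.
\end{theorem}

\begin{proof}
Suppose that the finite suborders occur in $Y$. Take increasing finite sets $A_i\subset\inter K$ and $B_i\subset\R^n\setminus K$ whose unions are dense in these two sets. Theorem \ref{core} gives linear maps $T_i$ such that the closed convex cones $K_i=T_i^{-1}(C)$ contain $A_i$ and miss $B_i$. Every compact subset of $\inter K$ lies in $K_i$ for large $i$.

Suppose that $x_i\in K_i$ and $x_i\to x\notin K$ along a subsequence. Choose $b\in\bigcup B_i$ with $b-x\in\inter K$. Then $b=x_i+(b-x_i)\in K_i$ for large $i$ in the subsequence, which is impossible. Thus $K_i\to K$. Since $K$ contains no line, $T_i$ is injective for large $i$.

Conversely, suppose that $T_i^{-1}(C)\to K$. A given finite set is represented by $T_iU_\varepsilon$, with $U_\varepsilon$ as in \eqref{perturb}, if we first choose $\varepsilon>0$ small and then $i$ large. The last assertion follows by applying the first in both directions.
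\end{proof}

For semialgebraic cones the limits can be removed. The extra one-parameter group in the next proof is obtained in the manner of Peterzil and Steinhorn \cite{PS}.

\begin{theorem}\label{semialg}
Two semialgebraic proper cones have the same finite suborders if and only if they are linearly isomorphic.
\end{theorem}

\begin{proof}
Let $K,C\subset\R^n$ be semialgebraic proper cones, and let $C$ be a limit of cones $gK$ with $g\in GL_n(\R)$. We show that either $C$ is linearly isomorphic to $K$, or $\dim\Aut C>\dim\Aut K$, where $\Aut$ denotes the group of linear automorphisms. The strict inequality cannot hold in both directions, so the result will follow from Theorem \ref{sections}.

The distance from $gK$ to $C$ is a semialgebraic function of $g$. So there is a semialgebraic $C^1$ curve $g(t)$, $t\ge t_0$, with $K_t=g(t)K\to C$ as $t\to\infty$. Let $\mathfrak h$ be the Lie algebra of $\Aut K$. Then $\mathfrak h_t=g(t)\mathfrak hg(t)^{-1}$ is the Lie algebra of $\Aut K_t$. Let $\xi(t)$ be the component of $g'(t)g(t)^{-1}$ orthogonal to $\mathfrak h_t$, and solve the equation $k'=\xi k$ with $k(t_0)=g(t_0)$. The curve $m=g^{-1}k$ starts at the identity and satisfies
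\[
m'm^{-1}=g^{-1}(\xi-g'g^{-1})g\in\mathfrak h .
\]
Hence $m(t)\in\Aut K$ and $k(t)K=K_t$.

If $\int|\xi|\,dt<\infty$, then $k(t)$ converges in $GL_n(\R)$, and its limit maps $K$ onto $C$. Suppose that the integral diverges. Then $\xi(t)\ne0$ for large $t$. The bounded semialgebraic curves $\xi(t)/|\xi(t)|$ and $\mathfrak h_t$ converge, the latter in the Grassmannian. Their limits are a unit matrix $\xi_\infty$ and a subspace $\mathfrak h_\infty$ orthogonal to it. By continuity, $\mathfrak h_\infty$ lies in the Lie algebra of $\Aut C$. Reparametrize $k$ by $\tau=\int|\xi|\,dt$. For each $s$ we have $k(\tau+s)k(\tau)^{-1}\to\exp(s\xi_\infty)$ as $\tau\to\infty$, whence $\exp(s\xi_\infty)C=C$. Therefore $\dim\Aut C\ge\dim\mathfrak h+1$.
\end{proof}

\begin{corollary}
Let $D$ and $D'$ be semialgebraic convex bodies, for instance polytopes. The finite families of positive homothets of $D$ and of $D'$ realize the same containment orders if and only if $D$ and $D'$ are projectively equivalent, that is, the cones over them are linearly isomorphic.
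\end{corollary}

\begin{proof}
We have $x+sD\subset x'+s'D$ if and only if $s'\ge s$ and $x-x'\in(s'-s)D$. Any finite set of pairs $(x,s)$ can be translated into the region $s>0$. So the containment orders in question are the finite suborders of the cone over $D$, and Theorem \ref{semialg} applies.
\end{proof}

\begin{corollary}
Let $K\subset\R^n$, $n\ge3$, be a proper cone. All finite suborders of $K$ are containment orders of Euclidean balls, with no restriction on the dimension of the balls, if and only if $K$ is a cone over an ellipsoid.
\end{corollary}

\begin{proof}
The finite containment orders of Euclidean balls are the finite suborders of the cone $C=\{(s,x)\in\R\oplus\ell_2\mid s\ge\|x\|\}$. The proper cones of the form $T^{-1}(C)$ are exactly the cones over ellipsoids. A convex body that is a limit of ellipsoids is an ellipsoid. It remains to apply Theorem \ref{sections}.
\end{proof}

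For $K=\R^3_+$ this is the theorem of Felsner, Fishburn and Trotter \cite{FFT}.

\begin{thebibliography}{99}

\bibitem{Al} A.~D. Alexandrov, A contribution to chronogeometry, \textit{Canad. J. Math.} 19 (1967), 1119--1128.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \textit{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BW} G. Brightwell and P. Winkler, Sphere orders, \textit{Order} 6 (1989), 235--240.

\bibitem{DM} B. Dushnik and E.~W. Miller, Partially ordered sets, \textit{Amer. J. Math.} 63 (1941), 600--610.

\bibitem{FFT} S. Felsner, P.~C. Fishburn and W.~T. Trotter, Finite three dimensional partial orders which are not sphere orders, \textit{Discrete Math.} 201 (1999), 101--132.

\bibitem{Fu} H. Furstenberg, Ergodic behavior of diagonal measures and a theorem of Szemer\'edi on arithmetic progressions, \textit{J. Analyse Math.} 31 (1977), 204--256.

\bibitem{Gor} V.~V. Gorokhovik, Internal structure and analytical representation of compatible preference relations defined on infinite-dimensional real vector spaces, arXiv:2312.07714.

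\bibitem{LGI} B. Lemmens, O. van Gaans and H. van Imhoff, On the linearity of order-isomorphisms, arXiv:1904.06393.

\bibitem{Me} D.~A. Meyer, The Boolean lattice $\mathcal B_6$ is not a sphere order, arXiv:2610.02329.

\bibitem{NS} W. Noll and J.~J. Sch\"affer, Order-isomorphisms in affine spaces, \textit{Ann. Mat. Pura Appl.} 117 (1978), 243--262.

\bibitem{PS} Y. Peterzil and C. Steinhorn, Definable compactness and definable subgroups of o-minimal groups, \textit{J. London Math. Soc.} 59 (1999), 769--786.

\bibitem{Ri} M. Ribe, On uniformly homeomorphic normed spaces, \textit{Ark. Mat.} 14 (1976), 237--244.

\bibitem{Ro} R.~T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{SW} E.~R. Scheinerman and J.~C. Wierman, On circle containment orders, \textit{Order} 4 (1988), 315--318.

\bibitem{We} H. Weyl, Elementary proof of a minimax theorem due to von Neumann, in \textit{Contributions to the Theory of Games I}, Princeton University Press, Princeton, 1950, 19--25.

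\bibitem{Ze} E.~C. Zeeman, Causality implies the Lorentz group, \textit{J. Math. Phys.} 5 (1964), 490--493.

\end{thebibliography}

\end{document}
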